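\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\alg}{\mathsf{A}}
\newcommand{\hf}{\widehat f}
\newcommand{\tf}{\widetilde f}
\newcommand{\htau}{\widehat\tau}
\newcommand{\hC}{\widehat C}
\newcommand{\Ccap}{\widehat C^{\mathrm{cap}}}
\newcommand{\Cmm}{\widehat C^{\mathrm{mm}}}
\newcommand{\Cvote}{\widehat C^{\mathrm{vote}}}
\newcommand{\Cint}{\widehat C^{\mathrm{int}}}
\newcommand{\Pcap}{\Phi^{\mathrm{cap}}}

\title{Sharp Jackknife Inference in Multi-environment Scenarios}
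\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study leave-one-environment-out prediction sets that must cover a $1-\alpha$ fraction of a new environment with probability $1-\delta$. Duchi, Gupta, Jiang and Sur obtain this guarantee with a multi-environment jackknife-minmax. We show that a subset of their interval, which we call the capped jackknife, has the same guarantee with the same fits and assumptions. The improvement is best possible: every valid leave-one-out procedure that stays inside their interval contains ours, up to endpoints. When environments are large, we also characterize validity. A symmetric, monotone rule for combining leave-one-out predictions and residual quantiles is valid if and only if it contains the capped jackknife. We then find the exact worst-case failure probability of a family of voting methods that includes the multi-environment jackknife+. Suitable members of the family are valid, tolerate outlying fits, and are consistent with no restriction on how fast the number of environments grows.
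\end{abstract}

\section{Introduction}

Split conformal prediction~\cite{VGS} fits a model on one part of a sample and calibrates it on the rest. Observations often come in groups, such as hospitals or measuring devices, and predictions are needed for a group not yet seen. The units to be split are then whole groups, or \emph{environments}, and there may be only a handful of them. Leave-one-out methods avoid the split. They produce one model for each omitted environment, however, and these models must be combined.

Duchi, Gupta, Jiang and Sur~\cite{DGJS} take the range of all the leave-one-out predictions and widen it by a quantile of residual quantiles. Their main theorem states that, with high probability, this \emph{jackknife-minmax} interval covers most of a new environment. They note that the interval may look conservative, but they find in experiments that its jackknife+ counterpart undercovers, and they suggest that the strength of the guarantee rules that counterpart out. We determine how much of the jackknife-minmax interval the guarantee requires.

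\subsection{Problem Setting}

Let $m\ge2$. Environment $i\in[m+1]$ supplies a sample $Z^i=(X^i_j,Y^i_j)_{j=1}^{n_i}$ of points in $\mathcal X\times\mathcal Y$, where the size $n_i\ge1$ may be random. We assume that $Z^1,\dots,Z^{m+1}$ are exchangeable, and we allow any dependence within a sample. The first $m$ samples are for training. A fitting algorithm $\alg$ is \emph{symmetric} if its output is a function of the unordered collection of samples it receives. All algorithms in this paper are symmetric, and all maps are measurable. Fix $\alpha,\delta\in(0,1)$.

\begin{definition}[Duchi et al.~\cite{DGJS}]
A confidence set mapping $\hC$ \emph{fails} on environment $i$ if $Y^i_j\notin\hC(X^i_j)$ for more than $\alpha n_i$ indices $j$. It has \emph{$(\alpha,\delta)$-coverage} if its probability of failing on environment $m+1$ is at most $\delta$.
\end{definition}

Two integers recur throughout:
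\[
b(n)=\lfloor\alpha n\rfloor+1,\qquad d_\delta=\lfloor\delta(m+1)\rfloor .
\]
Failure on a sample of size $n$ means missing at least $b(n)$ responses. We have $b(n)\le n$ and $d_\delta\le m$. We assume $d_\delta\ge1$, since otherwise the jackknife-minmax is the whole line. We write $s_{[k]}$ for the $k$th \emph{largest} entry of a vector $s$, with $s_{[0]}=+\infty$. We also write $u\wedge w=\min\{u,w\}$, $u_+=\max\{u,0\}$ and $[c\pm r]=[c-r,c+r]$.

\subsection{Main Contributions}

\begin{enumerate}
\item We introduce the capped jackknife (Algorithm~\ref{alg:cap}). It lies inside the jackknife-minmax for every data set and has $(\alpha,\delta)$-coverage (Theorem~\ref{thm:cap}). This strengthens the main theorem of~\cite{DGJS}. With one observation per environment, it strengthens the jackknife-minmax theorem of Barber et al.~\cite{BCRT}.
\item We prove two optimality results. When $b(n)\ge d_\delta$, the capped jackknife is the smallest valid symmetric, monotone rule based on leave-one-out predictions and residual quantiles, and this condition on $n$ is sharp (Theorem~\ref{thm:iff}). Up to endpoints, it is also the smallest valid leave-one-out procedure contained in the jackknife-minmax (Theorem~\ref{thm:smallest}).
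\item We extend the method to nested sets and to voting among the fits, and we find the exact worst-case failure probability for every choice of parameters (Theorems~\ref{thm:vote} and~\ref{thm:exact}). This settles the question about the jackknife+ raised in~\cite{DGJS}. At its nominal levels it can fail with probability close to one, even on i.i.d.\ data. At levels $(\alpha/2,\delta/4)$ it always has $(\alpha,\delta)$-coverage.
\item We show that a valid voting method is consistent as soon as the predictor is consistent in probability and the population quantiles are unique (Theorem~\ref{thm:consistency}). Under these conditions the length of the jackknife-minmax can diverge.
\end{enumerate}

\subsection{Related Work}

Barber et al.~\cite{BCRT} introduce the jackknife+ and the jackknife-minmax for exchangeable observations. At nominal level $\delta$, they bound the miscoverage of these methods by $2\delta$ and $\delta$, respectively, and show that the factor two is essentially unavoidable for the jackknife+. We use their device of counting ``strange'' rows in an array of leave-two-out residuals. Their minmax proof examines an extremal strange row, and ours examines extremal pairs in a similar way. Cross-conformal prediction~\cite{Vovk} and its nested-set form~\cite{GKR} let the fits vote, and the double counting of votes below is of the kind used to merge sets by majority~\cite{GR}.

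More recently, Gasparin~\cite{Gasparin} removes the factor two for a single response by randomizing the level of the jackknife+. The resulting interval need not lie inside the jackknife-minmax. Bhattacharyya et al.~\cite{BZB} extend the tournament argument of~\cite{BCRT} to approximations of full conformal prediction, and Cohen et al.~\cite{CPSS} adapt the minmax construction to risk control.

For grouped data, Dunn et al.~\cite{DWR}, Lee et al.~\cite{LBW} and Mallick et al.~\cite{MTDL} study coverage of a single new response. Park et al.~\cite{PDLB} obtain guarantees over new tasks by holding out calibration tasks. The closest work is~\cite{DGJS}. As far as we know, its jackknife-minmax and the nested-set version of it are the only leave-one-environment-out methods previously proved to have $(\alpha,\delta)$-coverage at their nominal levels.

\section{Methods for regression}\label{sec:regression}

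Let $\mathcal Y=\R$. Write $\hf_{-i}=\alg(\{Z^k\}_{k\in[m]\setminus\{i\}})$, and let $R^i$ be the vector of residuals $R^i_j=|Y^i_j-\hf_{-i}(X^i_j)|$, $j\in[n_i]$. In this notation, the interval of~\cite[Theorem 1]{DGJS} is
\begin{equation}\label{eq:mm}
\Cmm(x)=\Big[\min_{i\le m}\hf_{-i}(x)-\bar\tau,\ \max_{i\le m}\hf_{-i}(x)+\bar\tau\Big],
\qquad \bar S^i=R^i_{[\lfloor\alpha(n_i+1)\rfloor]},\quad \bar\tau=\bar S_{[d_\delta]} .
\end{equation}
The nested-set version~\cite[Theorem 3]{DGJS} gives the union $\bigcup_i[\hf_{-i}(x)\pm\bar\tau]$. In both, every fit receives the same radius.

\subsection{The capped jackknife}

We give each fit its own score as a radius, and use the quantile across environments only as a cap.

\begin{algorithm}[Capped jackknife]\label{alg:cap}\leavevmode\\
\textbf{Input:} samples $Z^1,\dots,Z^m$, levels $\alpha,\delta$.\\
\textbf{For} $i\in[m]$, fit $\hf_{-i}$ and compute the score $S^i=R^i_{[b(n_i)]}$.\\
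\textbf{Set} $\htau=S_{[d_\delta]}$.\\
\textbf{Return}
\[
\Ccap(x)=\bigcup_{i=1}^m\big[\hf_{-i}(x)\pm(S^i\wedge\htau)\big].
\]
\end{algorithm}

\begin{theorem}\label{thm:cap}
For every data set and every $x$,
\[
\Ccap(x)\subset\bigcup_{i=1}^m[\hf_{-i}(x)\pm\bar\tau]\subset\Cmm(x),
\]
and $\Ccap$ has $(\alpha,\delta)$-coverage. More precisely, with probability at least $1-d_\delta/(m+1)$, one of the $m$ bands $x\mapsto[\hf_{-i}(x)\pm(S^i\wedge\htau)]$ by itself covers at least a $1-\alpha$ fraction of environment $m+1$.
\end{theorem}

The proof is in Appendix~\ref{app:cap}. Barring ties, only $d_\delta$ of the $m$ fits keep the full radius. Capping changes nothing at a point where all fits agree, but its effect can be large elsewhere. Suppose the $d_\delta$ fits with the highest scores agree at $x$, while the others have score zero and widely spaced predictions. Then $\Ccap(x)$ has length $2\htau$, the uncapped union has length at least $2(m-d_\delta+1)\htau$, and $\Cmm(x)$ can be arbitrarily long.

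\subsection{A characterization of valid rules}

Algorithm~\ref{alg:cap} still retains every fit. We show next that neither this feature nor the radii can be improved. In all lower bounds we take $\mathcal X=\R$.

\begin{definition}
An \emph{aggregation rule} assigns a set $\Phi(f,s)\subset\R$ to predictions $f\in\R^m$ and scores $s\in[0,\infty)^m$. It must be symmetric, meaning unchanged when one permutation is applied to both $f$ and $s$. It must also be monotone, meaning that $\Phi(f,s)\subset\Phi(f,s')$ whenever $s\le s'$ coordinatewise.
\end{definition}

We impose no regularity in $f$, and the output need not be an interval. The jackknife-minmax and the jackknife+ are aggregation rules, as is
\[
\Pcap(f,s)=\bigcup_{i=1}^m\big[f_i\pm(s_i\wedge s_{[d_\delta]})\big].
\]
Fix a common sample size $n$, put $b=b(n)$, and fix an integer $0\le a<b$. We call $\Phi$ \emph{valid} if the mapping
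\[
x\mapsto\Phi\big((\hf_{-i}(x))_{i=1}^m,\ (R^i_{[a+1]})_{i=1}^m\big)
\]
has $(\alpha,\delta)$-coverage for every algorithm and all exchangeable samples of size $n$.

\begin{theorem}\label{thm:iff}\leavevmode
\begin{enumerate}
\item[(i)] Suppose $d_\delta(b-a)\le b$. An aggregation rule $\Phi$ is valid if and only if $\Phi(f,s)\supset\Pcap(f,s)$ for all $(f,s)$.
\item[(ii)] If $d_\delta(b-a)>b$, some valid aggregation rule violates this inclusion.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:iff} contains the proof. The scores of Algorithm~\ref{alg:cap} have $a=b-1$, so the condition in (i) reads $b\ge d_\delta$. The scores $\bar S^i$ have $a\in\{b-2,b-1\}$, so for them $b\ge2d_\delta$ suffices. In the neurochemical experiment of~\cite{DGJS}, for instance, $m=5$ and $b$ is about $1000$ at $\alpha=0.05$. Under the condition in (i), the smallest valid interval-valued rule is the convex hull of $\Pcap$.

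\begin{remark}\label{rem:hier}
Dependence within environments is not the cause. With either choice of scores, a rule that violates the inclusion also loses $(\alpha,\delta)$-coverage, for all large $n$, in a model with exchangeable environments and i.i.d.\ observations within each. We verify this in Appendix~\ref{app:iff}.
\end{remark}

\subsection{The smallest refinement of the jackknife-minmax}

A procedure might try to shrink $\Cmm$ further by using more than one score per environment, or by giving up monotonicity. To allow for this, define a \emph{leave-one-out procedure} to be any map that takes the unordered collection of pairs $(Z^i,\hf_{-i})$, $i\in[m]$, together with a point $x$, and returns a set $\hC(x)\subset\R$. It sees all the training data and the entire fitted functions.

\begin{theorem}\label{thm:smallest}
Let $\hC$ be a leave-one-out procedure that always satisfies $\hC(x)\subset\Cmm(x)$ and has $(\alpha,\delta)$-coverage for every algorithm and all exchangeable samples. Consider any input for which $x$ and the training covariates are all distinct and $\alpha(n_i+1)\ge1$ for each $i$. Then $\hC(x)$ contains every $y$ such that
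\[
|y-\hf_{-i}(x)|<S^i\wedge\htau\quad\text{for some }i\in[m].
\]
In particular, $\Ccap(x)\setminus\hC(x)$ has at most $2m$ points.
\end{theorem}

We prove this in Appendix~\ref{app:smallest}. The condition on $n_i$ says only that the scores in~\eqref{eq:mm} are finite. When every $n_i=1$ and $\alpha=1/2$, the interval $\Cmm$ is the jackknife-minmax of~\cite{BCRT} at level $\delta$, and the proof uses only samples of size one. Theorems~\ref{thm:cap} and~\ref{thm:smallest} therefore also identify the smallest valid refinement of that interval.

\section{General confidence sets and extensions}

Theorem~\ref{thm:iff} leaves a way to discount outlying fits, which is to calibrate each environment at a level stricter than $\alpha$, so that $b-a$ is large. We now compute what this allows, for general response spaces.

\subsection{Voting among nested confidence sets}

Following~\cite{GKR,DGJS}, let $\alg$ return a family $\{C_\tau\}_{\tau\in\R}$ of set mappings that increase with $\tau$ and satisfy $C_\tau(x)=\bigcap_{\tau'>\tau}C_{\tau'}(x)$. The \emph{residual} of $(x,y)$ is $\inf\{\tau:y\in C_\tau(x)\}$, which we take to be finite. Thus $y\in C_\tau(x)$ exactly when the residual is at most $\tau$. Examples include loss-based sets for classification, quantile regression bands, and the sets $[f(x)\pm\tau]$ of Section~\ref{sec:regression}.

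\begin{algorithm}[Capped voting]\label{alg:vote}\leavevmode\\
\textbf{Input:} samples $Z^1,\dots,Z^m$, integers $d,v\in[m]$, and an integer-valued function $a$ with $0\le a(n)<b(n)$.\\
\textbf{For} $i\in[m]$, fit $\{\hC^{-i}_\tau\}_{\tau\in\R}$ without environment $i$, compute its residuals $R^i$ on $Z^i$, and put $S^i=R^i_{[a(n_i)+1]}$.\\
\textbf{Set} $\htau=S_{[d]}$.\\
\textbf{Return}
\[
\Cvote(x)=\Big\{y:\ y\in\hC^{-i}_{S^i\wedge\htau}(x)\text{ for at least $v$ indices }i\in[m]\Big\}.
\]
\end{algorithm}

For integers $d\ge1$ and $h\ge0$, let $N(d,h)$ be the largest integer $p\ge d$ such that
\begin{equation}\label{eq:quad}
(p-d)(p-d+1)\le2hp .
\end{equation}
The integers $p\ge d$ satisfying~\eqref{eq:quad} are exactly $d,\dots,N(d,h)$, and solving the quadratic gives
\begin{equation}\label{eq:N}
N(d,h)=d+\Big\lfloor h-\tfrac12+\sqrt{(h-\tfrac12)^2+2dh}\Big\rfloor\le d+2h+\sqrt{2dh}.
\end{equation}
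In particular, $N(d,0)=d$ and $N(1,h)=2h+1$. Define also
\[
h(n)=\Big\lfloor\frac{(v-1)\,b(n)}{b(n)-a(n)}\Big\rfloor .
\]

\begin{theorem}\label{thm:vote}
Let $h$ be an integer with $h(n_{m+1})\le h$ almost surely. Then $\Cvote$ fails on environment $m+1$ with probability at most $N(d,h)/(m+1)$.
\end{theorem}

The proof is in Appendix~\ref{app:vote}. Taking $v=1$, $d=d_\delta$ and $a(n)=b(n)-1$ extends Theorem~\ref{thm:cap} to nested sets, and so also strengthens~\cite[Theorem 3]{DGJS}.

In regression, let $\Cint(x)$ be the interval from the $v$th smallest of the numbers $\hf_{-i}(x)-(S^i\wedge\htau)$ to the $v$th largest of the numbers $\hf_{-i}(x)+(S^i\wedge\htau)$. It contains $\Cvote(x)$, so it obeys the same bound. That bound is attained for every choice of parameters.

\begin{theorem}\label{thm:exact}
Fix $m,n,d,v$ and $a(n)$. There are a regression algorithm and exchangeable samples of size $n$ for which $\Cvote$ and $\Cint$ both fail with probability exactly
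\[
\min\Big\{1,\ \frac{N(d,h(n))}{m+1}\Big\}.
\]
\end{theorem}

Appendix~\ref{app:exact} gives the construction.

\subsection{Specializations of the voting approach}

\subsubsection{The multi-environment jackknife+}

When $d=1$ the cap has no effect. The jackknife+ quantile method of~\cite[Appendix D]{DGJS}, run at nominal levels $(\alpha_0,\delta_0)$, is $\Cint$ with
\[
d=1,\qquad v=\lfloor\delta_0(m+1)\rfloor,\qquad a(n)=\lfloor\alpha_0(n+1)\rfloor-1 .
\]
We assume $v\ge1$. If $a(n)=-1$, the score is infinite, and replacing $a(n)$ by $0$ only shrinks the interval. Upper bounds on the failure probability therefore apply in that case too.

\begin{corollary}\label{cor:plus}\leavevmode
\begin{enumerate}
\item[(i)] Let $\alpha_0<\alpha$. The jackknife+ misses more than an $\alpha$ fraction of the new environment with probability at most $2\delta_0\alpha/(\alpha-\alpha_0)$. As $m$ and the common sample size $n$ tend to infinity, the worst-case probability converges to the minimum of this number and $1$.
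\item[(ii)] Let $(\alpha_0,\delta_0)=(\alpha,\delta)$. If $d_\delta=1$, the jackknife+ has $(\alpha,\delta)$-coverage. If $d_\delta\ge2$ and $\alpha n\ge m$, its worst-case failure probability is $1$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), put $\kappa=\alpha/(\alpha-\alpha_0)\ge1$. Since $a(n)\le\alpha_0n$ and $b(n)>\alpha n$, we have $h(n)\le h:=\lfloor\kappa(v-1)\rfloor$. Hence $N(1,h)=2h+1\le2\kappa v\le2\kappa\delta_0(m+1)$. The limit follows from Theorem~\ref{thm:exact}, because $b(n)/(b(n)-a(n))\to\kappa$ and $v/(m+1)\to\delta_0$.

For (ii), if $v=1$ then $h(n)=0$ and the bound is $1/(m+1)\le\delta$. If $v\ge2$, then $b(n)-a(n)\le2$ gives $h(n)\ge\lfloor b(n)/2\rfloor$, so $2h(n)+1\ge b(n)\ge m+1$.
\end{proof}

The failure at nominal levels persists when all environments have the same distribution.

\begin{proposition}\label{prop:iid}
Fix $m$, $\alpha$ and $\epsilon>0$. There are a distribution $P$ and an algorithm with the following property. If all observations are i.i.d.\ from $P$ and the common sample size is large enough, then for every $\delta$ with $d_\delta\ge2$ the jackknife+ at levels $(\alpha,\delta)$ fails with probability at least $1-\epsilon$.
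\end{proposition}

The proof is in Appendix~\ref{app:iid}.

\subsubsection{Valid sets that tolerate outlying fits}

The bound for the jackknife+ loses a factor of at least two in $\delta$. By~\eqref{eq:N}, capped voting loses only a factor $1+o(1)$ when $h=o(d)$.

\begin{corollary}\label{cor:robust}
Let $\eta\in(0,1]$ and $a(n)=\lfloor(1-\eta)\alpha n\rfloor$, and suppose $N(d,\lfloor(v-1)/\eta\rfloor)\le d_\delta$. Then $\Cvote$ has $(\alpha,\delta)$-coverage. In regression, suppose further that $d\ge2v-1$ and that all but at most $v-1$ of the predictions $\hf_{-i}(x)$ lie in $[c\pm\epsilon]$. Then
\begin{equation}\label{eq:sandwich}
\{y:|y-c|\le\htau-\epsilon\}\subset\Cvote(x)\subset[c\pm(\htau+\epsilon)].
\end{equation}
\end{corollary}

\begin{proof}
We have $a(n)\le(1-\eta)b(n)$, so $h(n)\le\lfloor(v-1)/\eta\rfloor$ and Theorem~\ref{thm:vote} gives coverage. Call a fit good if its prediction lies in $[c\pm\epsilon]$. Any $v$ fits include a good one, which gives the second inclusion. At least $d$ fits have radius $\htau$, and at least $d-v+1\ge v$ of these are good, which gives the first.
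\end{proof}

\section{Consistency Results}

The consistency theorem for the jackknife-minmax in~\cite{DGJS} requires $m$ to grow slowly relative to the sample sizes, so that all $m$ fits are accurate at once. With voting, we obtain convergence in probability without this restriction.

Consider regression. Let $P^1,P^2,\dots$ be i.i.d.\ random distributions, and given these, let each $Z^i$ consist of $n$ i.i.d.\ draws from $P^i$, independently across $i$. Let $m\to\infty$ and $n=n(m)\to\infty$ at any relative rate, and write $X=X^{m+1}_1$. A distribution function $F$ has \emph{unique $\gamma$-quantile} $q$ if $F(q-u)<\gamma<F(q+u)$ for all $u>0$.

\begin{assumption}\label{ass:fit}
There are a function $f$ and a sequence $\epsilon_m\to0$ such that $\P(|\hf_{-1}(X)-f(X)|>\epsilon_m)\le\epsilon_m$.
\end{assumption}

\begin{assumption}\label{ass:quant}
Almost surely, the law of $|Y^i_1-f(X^i_1)|$ under $P^i$ has a unique $(1-\alpha)$-quantile $Q^i$. The law of $Q^i$ has a unique $(1-\delta)$-quantile $\tau^\star$.
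\end{assumption}

\begin{theorem}\label{thm:consistency}
Let $\eta_m\to0$ be positive. Run Algorithm~\ref{alg:vote} with $a(n)=\lfloor(1-\eta_m)\alpha n\rfloor$, with $v=1+\lfloor\eta_m^2m\rfloor$, and with the largest $d$ such that $N(d,\lfloor(v-1)/\eta_m\rfloor)\le d_\delta$. For all large $m$, this $d$ exists and $\Cvote$ has $(\alpha,\delta)$-coverage. If Assumptions~\ref{ass:fit} and~\ref{ass:quant} hold and $\epsilon_m/\eta_m^2\to0$, then the Lebesgue measure of
\[
\Cvote(X)\,\triangle\,[f(X)\pm\tau^\star]
\]
tends to zero in probability.
\end{theorem}

We give the proof in Appendix~\ref{app:consistency}. These assumptions do not make the jackknife-minmax consistent.

\begin{example}
In every environment, let the covariate be uniform on $[0,1]$ and the response an independent standard normal. The algorithm returns the constant $m$ if the fractional part of the sum of its input covariates is at most $m^{-1/2}$, and returns $0$ otherwise. Both assumptions hold with $f=0$ and $\epsilon_m=m^{-1/2}$. The $m$ leave-one-out fractional parts are uniform and pairwise independent. By Chebyshev's inequality, both constants occur among the fits with probability tending to one, and then $\Cmm(x)$ has length at least $m$.
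\end{example}

\section{Discussion and conclusions}

For a single response, the jackknife+ at half the nominal level is valid and can ignore several fits. For a large new environment, a rule based on $(1-\alpha)$-quantiles can ignore none, because different fits may spend their allowance of errors on different test points. Among monotone, symmetric rules this leaves a unique smallest choice, the capped jackknife. Stricter calibration within environments makes voting possible again, and Theorems~\ref{thm:vote} and~\ref{thm:exact} give its exact cost.

Our optimality results concern deterministic procedures that use the $m$ leave-one-out fits. They do not cover methods that randomize, fit further models, or use all test covariates jointly. Except in Proposition~\ref{prop:iid}, the lower bounds use environments that are exchangeable but not independent, and we do not know the exact worst case under independence. We have not measured the reduction in set size on real data.

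\appendix

\section{Coverage proofs}

\subsection{Proof of Theorem~\ref{thm:vote}}\label{app:vote}

As in~\cite{BCRT,DGJS}, we consider the fits that omit two of the $m+1$ environments. For distinct $i,k\in[m+1]$, let $M_{ik}$ be the $(a(n_i)+1)$st largest residual on $Z^i$ of the fit that omits $i$ and $k$. Let $\tau_i$ be the $d$th largest of the $m$ entries $M_{ki}$, $k\ne i$, of column $i$.

Suppose we treat $i$ as the test environment and train on the others. Then environment $k$ has score $M_{ki}$ and the cap is $\tau_i$, so the fit that omits $k$ is used with threshold $M_{ki}\wedge\tau_i$. Define the set of \emph{witnesses} of $i$ by
\begin{equation}\label{eq:witness}
W_i=\{k\ne i:\ M_{ik}\le M_{ki}\wedge\tau_i\}.
\end{equation}
If $k\in W_i$, the set contributed by that fit misses at most $a(n_i)$ responses of $Z^i$. Call $i$ \emph{strange} if $|W_i|\le h$. The proof has three steps.

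\paragraph{Step 1: few environments are strange.}

\begin{lemma}\label{lem:count}
For any real array $(M_{ik})_{i\ne k}$, at most $N(d,h)$ indices are strange.
\end{lemma}

\begin{proof}
Let $I$ be the set of strange indices and $p=|I|$. We may assume $p\ge d$. Call a pair $\{i,k\}\subset I$ \emph{marked} if $k\in W_i$ or $i\in W_k$. At most $hp$ pairs are marked.

We claim that every nonempty $H\subset I$ has a member that forms unmarked pairs with at most $d-1$ other members of $H$. Suppose not. Among ordered pairs $(i,k)$ in $H$ with $\{i,k\}$ unmarked, choose one that minimizes $M_{ik}$. Then $M_{ik}\le M_{ki}$. Also $M_{ik}\le M_{li}$ for each of the at least $d$ indices $l\in H$ with $\{i,l\}$ unmarked, so $M_{ik}\le\tau_i$. Hence $k\in W_i$, which contradicts the choice of an unmarked pair.

Starting from $I$, repeatedly delete a member provided by the claim. When $u$ members remain, the deletion removes at least $(u-d)_+$ marked pairs. Therefore
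\[
hp\ge\sum_{u=1}^p(u-d)_+=\tfrac12(p-d)(p-d+1),
\]
which is~\eqref{eq:quad}.
\end{proof}

\paragraph{Step 2: the test environment is rarely strange.}
Because $\alg$ is symmetric, permuting the samples permutes the rows and columns of $M$, and hence the strange set, in the same way. By exchangeability, all indices are equally likely to be strange. Lemma~\ref{lem:count} then gives
\begin{equation}\label{eq:strange}
\P(|W_{m+1}|\le h)\le\frac{N(d,h)}{m+1}.
\end{equation}

\paragraph{Step 3: failure implies strangeness.}
Write $a=a(n_{m+1})$ and $b=b(n_{m+1})$. If $\Cvote$ fails, choose a set $J$ of exactly $b$ missed test points. Each of them receives at most $v-1$ votes. Each witness of $m+1$ votes for at least $b-a$ points of $J$. Thus $|W_{m+1}|(b-a)\le(v-1)b$, so $|W_{m+1}|\le h(n_{m+1})\le h$. The theorem follows from~\eqref{eq:strange}.\qed

\subsection{Proof of Theorem~\ref{thm:cap}}\label{app:cap}

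Since $\lfloor\alpha(n+1)\rfloor\le b(n)$, we have $S^i\le\bar S^i$ and $\htau\le\bar\tau$. This gives the inclusions. Now apply~\eqref{eq:strange} with $a(n)=b(n)-1$, $d=d_\delta$ and $h=0$. With probability at least $1-d_\delta/(m+1)$, environment $m+1$ has a witness $k$. The band $[\hf_{-k}(x)\pm(S^k\wedge\htau)]$ then misses at most $\lfloor\alpha n_{m+1}\rfloor$ test responses.\qed

\section{Optimality proofs}

We use the following construction several times. Fix distinct samples $z^1,\dots,z^{m+1}$, and for each unordered pair $\{i,k\}$ fix a function $\tf_{-(i,k)}$. Define an algorithm that returns $\tf_{-(i,k)}$ on the collection $\{z^l\}_{l\ne i,k}$ and returns zero on all other inputs. It is symmetric. Presenting the samples in uniformly random order makes them exchangeable.

Say that \emph{index $i$ fails} if the procedure fails on $z^i$ when trained on the other samples. For a procedure that ignores the order of its training samples,
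\begin{equation}\label{eq:plant}
\P(\text{failure})=\frac{\#\{i:\ i\text{ fails}\}}{m+1}.
\end{equation}
When all covariates are distinct, we may prescribe the values of $\tf_{-(i,k)}$ on $z^i$ and on $z^k$ separately. We keep the notation $M_{ik}$, $\tau_i$ and $W_i$ of Appendix~\ref{app:vote}.

\subsection{Proof of Theorem~\ref{thm:iff}}\label{app:iff}

Write $d=d_\delta$. Theorem~\ref{thm:vote} with $v=1$ shows that $\Pcap$ is valid, and hence so is any rule that contains it.

\paragraph{Necessity in (i).}
Suppose $y\in\Pcap(f,s)\setminus\Phi(f,s)$. Choose $k_0$ with $|y-f_{k_0}|\le t:=s_{k_0}\wedge s_{[d]}$. There is a set $K\subset[m]$ of size $d$ that contains $k_0$ and has $s_k\ge t$ for all $k\in K$. Let $\mathbf 1_K$ be its indicator vector. By monotonicity,
\begin{equation}\label{eq:excluded}
y\notin\Phi(f,t\mathbf 1_K).
\end{equation}

Take samples of size $n$ with distinct covariates $x^i_j$ and all responses equal to $y$. Let $I=[d+1]$. For each $i\in I$, partition $[b]$ into $d$ sets $J_{ik}$, $k\in I\setminus\{i\}$, each of size at least $b-a$. This is possible because $d(b-a)\le b$. For each such $(i,k)$, choose a bijection $\pi_{ik}:[m+1]\setminus\{i\}\to[m]$ that maps $I\setminus\{i\}$ onto $K$ and $k$ to $k_0$. Set
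\begin{equation}\label{eq:assign}
\tf_{-(i,l)}(x^i_j)=f_{\pi_{ik}(l)}\qquad\text{for }j\in J_{ik}\text{ and all }l\ne i,
\end{equation}
and let all other predictions equal $y$.

For distinct $i,k\in I$, the residual of $\tf_{-(i,k)}$ at $x^i_j$ is $|y-f_{k_0}|\le t$ when $j\in J_{ik}$, and is zero when $j>b$. At most $a$ residuals exceed $t$, so $M_{ik}\le t$. For $l\notin I$, all entries $M_{li}$ are zero. Hence, when $i\in I$ is the test environment, the scores are at most $t$ on $I\setminus\{i\}$ and zero elsewhere.

By~\eqref{eq:assign}, symmetry and monotonicity, the set returned at each of $x^i_1,\dots,x^i_b$ is contained in $\Phi(f,t\mathbf 1_K)$. By~\eqref{eq:excluded}, it misses the response. All $d+1$ indices in $I$ therefore fail, and~\eqref{eq:plant} gives a failure probability of at least $(d+1)/(m+1)>\delta$.

\paragraph{Proof of (ii).}
Let $\Phi(f,s)=\Pcap(f,s)$ for $s\ne0$, and let $\Phi(f,0)$ be the set of values that occur at least twice in $f$. This is an aggregation rule. It violates the inclusion when $s=0$ and the entries of $f$ are distinct. By exchangeability, it is valid if, for any samples and algorithm, at most $d$ indices fail.

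Suppose all indices in a set $I$ of size $d+1$ fail. Let $M_{ik}$ be a smallest entry among distinct $i,k\in I$. Then $k\in W_i$, as in Lemma~\ref{lem:count}, so $\Pcap$ does not fail on $i$. Since $\Phi$ does fail on $i$, column $i$ must be zero. For each $l\in I\setminus\{i\}$, the entry $M_{li}=0$ is now also a smallest entry, and the same argument shows that column $l$ is zero. In particular, $M_{il}=0$ for all $l\in I\setminus\{i\}$.

Choose $b$ missed points in environment $i$. Each of the $d$ fits $\tf_{-(i,l)}$, $l\in I\setminus\{i\}$, predicts at least $b-a$ of them exactly. Since $d(b-a)>b$, some point is predicted exactly by two fits. That point is covered, a contradiction.\qed

\paragraph{Proof of Remark~\ref{rem:hier}.}
We modify the construction for (i). Choose $\beta\in(\alpha,1)$ with $\beta(1-1/d)<\alpha$, and choose distinct covariates $x_{ik}$. For $i\in I$, let $P^i$ put mass $\beta/d$ on $(x_{ik},y)$ for each $k\in I\setminus\{i\}$, and mass $1-\beta$ on $(x_{i0},y)$. For $i\notin I$, let $P^i$ be the point mass at $(x_{i0},y)$. Put these distributions in random order and draw $n$ i.i.d.\ points from each.

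The supports are disjoint, so an algorithm can tell which two distributions are absent from its input. Let $\tf_{-(i,l)}(x_{ik})=f_{\pi_{ik}(l)}$ for distinct $i,k\in I$ and all $l\ne i$, and let all other predictions equal $y$. By the law of large numbers, two events have probability tending to one. First, $M_{ik}\le t$ for all distinct $i,k\in I$. Second, more than an $\alpha$ fraction of each sample $i\in I$ falls on the points $x_{ik}$ with $k\in I\setminus\{i\}$. On these events every index in $I$ fails, as before. The failure probability therefore exceeds $\delta$ for all large $n$.\qed

\subsection{Proof of Theorem~\ref{thm:smallest}}\label{app:smallest}

Write $d=d_\delta$. Fix an input with samples $z^i=(x^i_j,y^i_j)_j$ and fitted functions $g_i$, $i\in[m]$. Suppose that $y\notin\hC(x)$, although for some $k_0$,
\[
t:=|y-g_{k_0}(x)|<t'':=S^{k_0}\wedge\htau .
\]
Choose $t'\in(t,t'')$ and a set $K\subset[m]$ of size $d$ that contains $k_0$ and has $S^i\ge t''$ for all $i\in K$. Put
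\[
c_{k_0}=t',\qquad c_i=t''\ \text{ for }i\in K\setminus\{k_0\},\qquad c_i=0\ \text{ for }i\in[m]\setminus K .
\]
Let $\sigma^i_j\in\{-1,1\}$ be the sign of $g_i(x^i_j)-y^i_j$, chosen arbitrarily at zero. Since the covariates are distinct, there is a function $g$ with $g(x^i_j)=y^i_j+\sigma^i_jc_i$ for all $i\in[m]$ and all $j$. Let $z^{m+1}$ consist of $n_1$ copies of $(x,y)$, and set
\[
\tf_{-(i,m+1)}=g_i,\qquad \tf_{-(i,l)}=g\qquad\text{for distinct }i,l\in[m].
\]
When $m+1$ is the test index, the procedure receives the original input and misses every test response. So $m+1$ fails.

Now let $i\in K$ be the test index. The score in~\eqref{eq:mm} equals $c_l$ for environment $l\in[m]\setminus\{i\}$, and equals $|y-g_i(x)|$ for environment $m+1$. There are two cases.
\begin{itemize}
\item If $i=k_0$, only the $d-1$ environments in $K\setminus\{k_0\}$ have scores above $t$. Hence $\bar\tau\le t<c_i$.
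\item If $i\ne k_0$, only environment $m+1$ and the $d-2$ environments in $K\setminus\{i,k_0\}$ can have scores above $t'$. Hence $\bar\tau\le t'<c_i$.
\end{itemize}
At least $b(n_i)$ indices $j$ satisfy $|g_i(x^i_j)-y^i_j|\ge S^i\ge c_i$. At each of them, every leave-one-out prediction is $g_i(x^i_j)$ or $g(x^i_j)$. These lie on the same side of $y^i_j$, at distance at least $c_i>\bar\tau$. So $\Cmm$ misses $y^i_j$, and therefore $\hC$ misses it too. Thus $i$ fails.

We have found $d+1$ failing indices. By~\eqref{eq:plant}, the failure probability exceeds $\delta$, a contradiction.\qed

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Write $a=a(n)$, $b=b(n)$, $h=h(n)$ and $p=\min\{N(d,h),m+1\}$. Then $p\ge d$, and $p$ satisfies~\eqref{eq:quad}. We construct in turn a graph, an array and a data set for which $p$ indices fail.

We need the Gale--Ryser theorem~\cite{Gale,Ryser} in the following form. Given nonnegative integers $r_1\ge\dots\ge r_k$ and $c_1,\dots,c_{k'}$, there is a $0$--$1$ matrix with row sums $r_l$ and column sums at most $c_u$ if and only if $\sum_{l\le t}r_l\le\sum_u(c_u\wedge t)$ for every $t\in[k]$.

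\begin{lemma}\label{lem:graph}
One can mark pairs in $[p]$, and make one endpoint of each marked pair its owner, so that every vertex $u$ owns at most $h$ pairs and forms exactly $(u-d)_+$ marked pairs with smaller vertices.
\end{lemma}

\begin{proof}
Let $q=p-d$. If $q\le2h$, mark all pairs in $\{d,\dots,p\}$. These vertices are distinct modulo $2h+1$. Let $u$ own $\{u,w\}$ when $w-u$ is congruent to one of $1,\dots,h$. This has the required properties.

Suppose $q>2h$. Then $h\ge1$ by~\eqref{eq:quad}. We first join each vertex $d+h+j$, $j\in[q-h]$, to $j$ vertices of $[d+h-1]$, and let the smaller endpoint own each of these pairs. We require that vertex $u\in[d+h-1]$ be used at most $c_u=h-(u-d)_+$ times. For $l\in[h]$, exactly $d+h-l$ of the $c_u$ are at least $l$. The Gale--Ryser conditions are therefore
\begin{equation}\label{eq:GR}
\sum_{l=1}^t(q-h+1-l)\le\sum_{l=1}^{t\wedge h}(d+h-l),\qquad t\in[q-h].
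\end{equation}
By~\eqref{eq:quad}, the left side is always at most
\[
\tfrac12(q-h)(q-h+1)=\tfrac12q(q+1)-qh+\tfrac12h(h-1)\le dh+\tfrac12h(h-1).
\]
The last expression equals the right side of~\eqref{eq:GR} for $t\ge h$, so those conditions hold. The case $t=h$ is among them because $q-h>h$, and it gives $q-h+1\le d+h$. Hence~\eqref{eq:GR} holds term by term for $t<h$, and the required pairs exist.

Finally, let each vertex $u$ mark and own $(u-d)_+\wedge h$ further pairs with smaller vertices. This brings its number of marked pairs with smaller vertices to $(u-d)_+$, which is possible because $(u-d)_+\le u-1$. A vertex $u<d+h$ owns at most $c_u+(u-d)_+=h$ pairs, and every other vertex owns exactly $h$.
\end{proof}

\paragraph{The array.}
For $w<u\le p$, put $\ell_u=4(p-u)$. If $\{u,w\}$ is marked, let whichever of $M_{uw},M_{wu}$ lies in the owner's row equal $\ell_u+1$, and let the other equal $\ell_u+2$. If the pair is unmarked, let $M_{uw}=\ell_u+3$ and $M_{wu}=\ell_u+4$. For $k>p$, let row $k$ be zero and let $M_{uk}=1$ for $u\le p$.

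Fix $u\le p$. The only entries of column $u$ that exceed $\ell_u+2$ come from unmarked pairs with smaller vertices, and there are at most $d-1$ of these. Hence $\tau_u\le\ell_u+2$. If $M_{uk}\le M_{ku}$, then either $u$ owns $\{u,k\}$, or $k<u$ and the pair is unmarked. In the second case $M_{uk}=\ell_u+3>\tau_u$, so $k\notin W_u$. It follows that $|W_u|\le h$ for all $u\le p$.

\paragraph{The data.}
For distinct $i,k$, we choose a set $J_{ik}\subset[b]$ of size $b-a$. For fixed $i\le p$, take the sets with $k\in W_i$ to be consecutive blocks of the periodic sequence $1,\dots,b,1,\dots,b,\dots$. Since $|W_i|(b-a)\le h(b-a)\le(v-1)b$, each $j\in[b]$ lies in at most $v-1$ of them. Choose all remaining sets arbitrarily.

Take distinct covariates $x^i_j$, all responses zero, and a number $L$ larger than every entry of $M$. Set
\[
\tf_{-(i,k)}(x^i_j)=
\begin{cases}
L&\text{if }j\in[b]\setminus J_{ik},\\
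M_{ik}&\text{otherwise.}
\end{cases}
\]
Exactly $a$ of these $n$ residuals equal $L$, so the $(a+1)$st largest is $M_{ik}$, as required.

Let $i\le p$ be the test index and let $j\le b$. The left endpoint $\tf_{-(i,k)}(x^i_j)-(M_{ki}\wedge\tau_i)$ is positive unless $k\in W_i$ and $j\in J_{ik}$. At most $v-1$ left endpoints are thus nonpositive, so $0\notin\Cint(x^i_j)$. All $p$ indices therefore fail for $\Cint$, and hence for $\Cvote$. By~\eqref{eq:plant}, both failure probabilities are at least $p/(m+1)$. Theorem~\ref{thm:vote} gives equality.\qed

\subsection{Proof of Proposition~\ref{prop:iid}}\label{app:iid}

We make the fits differ through a modular sum of the data, a device used by Bian and Barber~\cite{BB}. Choose an integer $L$ with $\binom m2/L\le\epsilon/2$, and $\beta\in(\alpha,1)$ with $\beta(1-1/L)<\alpha$. Divide $[0,\beta)$ into equal intervals $I_0,\dots,I_{L-1}$. Under $P$, let $X$ be uniform on $[0,1)$ and let $Y=0$. The labels $U_i=\sum_j\lfloor LX^i_j\rfloor\bmod L$ are then independent and uniform.

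The algorithm computes the sum $\theta$ of the labels of its input samples modulo $L$, and returns the indicator function of $[0,\beta)\setminus I_\theta$. With probability at least $1-\epsilon/2$, the labels $U_1,\dots,U_m$ are distinct, and then so are the $m$ leave-one-out values of $\theta$. In that case, at each $x\in[0,\beta)$, at most one fit predicts $0$ and the others predict $1$.

Apply the law of large numbers to the finitely many intervals $I_\theta$. With probability tending to one as $n\to\infty$, all scores $\bar S^i$ are zero and more than $\alpha n$ test covariates lie in $[0,\beta)$. When these events and the one above all occur, the jackknife+ has left endpoint $1$ at each of these covariates whenever $d_\delta\ge2$, so it fails.\qed

\section{Consistency proofs}\label{app:consistency}

\subsection{Proof of Theorem~\ref{thm:consistency}}

We have $\lfloor(v-1)/\eta_m\rfloor\le\eta_mm=o(m)$. By~\eqref{eq:N} and the bound $N(d,h)\ge d$, the parameter $d$ exists for large $m$ and satisfies $d/m\to\delta$. Corollary~\ref{cor:robust} gives coverage. Since $v=o(m)$, we also have $d\ge2v-1$ eventually.

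We first show that $S^1-Q^1\to0$ in probability. Let $\widehat F$ and $F_n$ be the empirical distribution functions of the residuals $R^1_j$ and of the values $|Y^1_j-f(X^1_j)|$, respectively. Let $F$ be the distribution function of the latter under $P^1$. Let $\xi$ be the fraction of indices $j$ with $|\hf_{-1}(X^1_j)-f(X^1_j)|>\epsilon_m$. The fit $\hf_{-1}$ uses neither $Z^1$ nor $Z^{m+1}$, so $\E\xi\le\epsilon_m$ by Assumption~\ref{ass:fit}. For fixed $u>0$ and $\epsilon_m\le u$,
\[
\widehat F(Q^1+2u)\ge F_n(Q^1+u)-\xi,\qquad
\widehat F(Q^1-2u)\le F_n(Q^1-u)+\xi .
\]
By the law of large numbers given $P^1$, the right sides converge in probability to $F(Q^1+u)>1-\alpha$ and $F(Q^1-u)<1-\alpha$. The score $S^1$ is the $(n-a(n))$th smallest residual, and $(n-a(n))/n\to1-\alpha$. Hence $\P(|S^1-Q^1|>2u)\to0$.

By exchangeability, for each $u>0$ the fraction of $i\in[m]$ with $|S^i-Q^i|>u$ tends to zero in mean. The $Q^i$ are i.i.d.\ with unique $(1-\delta)$-quantile $\tau^\star$, and $d/m\to\delta$. The same comparison, applied to the empirical distribution functions of the $S^i$ and the $Q^i$, gives $\htau\to\tau^\star$ in probability.

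Finally, by Markov's inequality, the probability that at least $v$ fits have $|\hf_{-i}(X)-f(X)|>\epsilon_m$ is at most $m\epsilon_m/v\le\epsilon_m/\eta_m^2\to0$. Off this event, \eqref{eq:sandwich} holds with $c=f(X)$ and $\epsilon=\epsilon_m$. The symmetric difference then has measure at most $2|\htau-\tau^\star|+4\epsilon_m$, which tends to zero in probability.\qed

\end{document}
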